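# EPPA Without Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of finite structures has the extension property for partial automorphisms (EPPA) if each member lies in a member to which all its partial automorphisms extend. EPPA is coherent if the extensions can be chosen to respect composition. Coherent EPPA yields a dense locally finite subgroup of the automorphism group of the Fraïssé limit, and such a subgroup yields EPPA. We show that neither implication can be reversed. Following the theory of equivariant symmetry breaking sets, we translate coherence into the existence of complements of normal subgroups. This answers questions of Hubička, Jahel, Konečný and Sabok: $n$-partite tournaments have coherent EPPA, while semigeneric tournaments do not. We then show that coherence can fail at exactly any prescribed nonempty set of primes. In particular, there is an $\omega$-categorical structure with EPPA whose automorphism group has ample generics and is torsion-free.

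## 1 Introduction

Hrushovski (1992) proved that every finite graph lies in a finite graph to which all its partial automorphisms extend. This property, now called EPPA, has become a standard tool for studying automorphism groups of homogeneous structures. Siniora & Solecki (2019) strengthened it by asking the extensions to respect composition. For a Fraïssé class with limit $M$, one has

$$\text{coherent EPPA}\ \Longrightarrow\ \mathrm{Aut}(M)\text{ has a dense locally finite subgroup}\ \Longrightarrow\ \text{EPPA}.\tag{1}$$

Most proofs of EPPA have turned out to give coherence, which raises the question of whether these properties differ. Evans et al. (2020, Section 2.1) record the converse of the first implication as open. Hubička et al. (2024, Section 7) note that no class was known to have EPPA without coherent EPPA. They list three undecided cases: two-graphs, $n$-partite tournaments and semigeneric tournaments. Brenner, Hubička & Konečný (2026) have since proved coherence for two-graphs. The other two cases form Question 7.4 of Hubička et al., who also leave open whether dense locally finite subgroups exist for them.

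We settle these problems using an idea from equivariant machine learning. Xie & Smidt (2024) show that a symmetry can be broken equivariantly and without redundancy exactly when it has a complement in its normalizer. Choosing extensions coherently is a problem of the same form. Our results are the following.

1. **Multipartite tournaments:** For every $n\le\omega$, finite $n$-partite tournaments have coherent EPPA.
2. **Semigeneric tournaments:** They do not have coherent EPPA, and the automorphism group of their limit has no dense locally finite subgroup. They also fail amalgamation with automorphisms, which answers Question 7.3 of Hubička et al.
3. **Arbitrary primes:** The semigeneric obstruction involves only the prime 2. Any nonempty set of primes can take its place, and the set of all primes gives a torsion-free group.
4. **Strictness:** A dense locally finite subgroup does not give coherent EPPA. Hence both implications in (1) are strict, already in finite binary languages.

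Section 2 states the problem and Section 3 converts it into one about complements. Section 4 treats a case where all the complements exist, and Section 5 a case where only some do. We compare with earlier work in Section 6 and give small counterexamples in Section 7.

**Notation and background:** Appendix A lists our conventions and the theorems we cite. Proofs are in Appendix B.

## 2 Coherent extension problem

A *partial automorphism* of a relational structure $A$ is an isomorphism between two substructures of $A$.

**Definition 2.1 (Witness).** A finite structure $B\supseteq A$ is a *witness* for $A$ if every partial automorphism $\varphi$ of $A$ extends to some $\hat\varphi\in\mathrm{Aut}(B)$. The witness is *coherent* if we can arrange that $\widehat{\psi\varphi}=\hat\psi\hat\varphi$ whenever the range of $\varphi$ equals the domain of $\psi$. A class has *(coherent) EPPA* if every member has a (coherent) witness in the class.

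**Problem:** Must a class with EPPA have coherent EPPA, and if not, what stands in the way?

### 2.1 Multipartite and semigeneric tournaments

An *$n$-partite tournament* is an orientation of a complete multipartite graph with at most $n$ parts. The parts are not named, so automorphisms may permute them. For $x,y$ in different parts, let $e(x,y)\in\mathbb F_2$ be $1$ if $x\to y$ and $0$ otherwise.

An $\omega$-partite tournament is *semigeneric* if

$$e(x,y)+e(x',y)+e(x,y')+e(x',y')=0$$

whenever $x,x'$ lie in one part and $y,y'$ in another. All these classes have EPPA (Hubička et al., 2024).

## 3 Coherence and complements of normal subgroups

Let $B$ be a witness for $A$ and let $C\subseteq A$. Write $S_C$ and $N_C$ for the pointwise and setwise stabilizers of $C$ in $\mathrm{Aut}(B)$. Then $S_C$ is normal in $N_C$, with quotient $\mathrm{Aut}(C)$. The extensions of a partial automorphism with domain $C$ form a coset of $S_C$. So $S_C$ is the symmetry we break when we pick one.

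Xie & Smidt (2024, Section 3) call a set on which a group $S$ acts freely a *symmetry breaking set* (SBS). It is *equivariant* if the normalizer of $S$ also acts on it, extending the action of $S$. It is *ideal* if moreover $S$ acts transitively. They prove that an ideal equivariant SBS exists if and only if $S$ has a complement in its normalizer. We apply this inside the group $N_C$.

**Definition 3.1 (Lift).** A group $H\le\mathrm{Aut}(C)$ *lifts* to a structure $B\supseteq C$ if there is a homomorphism $\lambda:H\to\mathrm{Aut}(B)$ with $\lambda(h)|_C=h$ for all $h\in H$.

**Proposition 3.2.** *For a witness $B$ for $A$, the following are equivalent.*

1. *$B$ is coherent.*
2. *For every $C\subseteq A$, the group $\mathrm{Aut}(C)$ lifts to $B$.*
3. *For every $C\subseteq A$, the group $S_C$ has a complement in $N_C$, or equivalently an ideal $N_C$-equivariant SBS.*

The proof is in Appendix B.1. The useful point is that the complements for different sets $C$ need not be related. We may therefore change coordinates on $B$ separately for each $C$.

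## 4 Fully coherent extension

**Theorem 4.1.** *A multipartite tournament with $k$ parts, each of size at most $m$, has a coherent witness which is a $k$-partite tournament on $k\,2^{km-1}$ vertices.*

The proof is in Appendix B.2. Together with (1), it gives the following.

**Corollary 4.2.** *For $2\le n\le\omega$, finite $n$-partite tournaments have coherent EPPA, and the automorphism group of their limit has a dense locally finite subgroup.*

To see the difficulty, suppose that $h\in\mathrm{Aut}(C)$ exchanges two parts. The usual route to coherence extends $h$ to the remaining vertices in an order-preserving way. This swaps vertices of different parts in pairs, and no orientation is invariant under such a swap. The remaining vertices have too much symmetry.

We therefore replace each part by its set of odd subsets. If the part meets $C$, this set can be viewed as a union of copies of the odd subsets of the intersection. These copies form a partial SBS: they break just enough symmetry for an invariant orientation to exist. Their total size does not depend on $C$, so one witness serves for every $C$.

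**Remark 4.3.** For fixed $n\geq 2$ the witness has size $2^{O(|A|)}$. A standard argument shows that exponential size is needed even without coherence. Take a part of size $m$ and a further vertex with $\lfloor m/2\rfloor$ out-neighbours. Every permutation of the part must extend, so a witness has at least $\binom m{\lfloor m/2\rfloor}$ vertices.

## 5 Partially coherent extension

### 5.1 Semigeneric structures for a set of primes

Fix a nonempty set $\Pi$ of primes. Given an equivalence relation, we call its classes *parts* and write $[x]$ for the part of $x$. A tuple is *transversal* if its entries lie in distinct parts.

**Definition 5.1 ($\Pi$-structure).** A *$\Pi$-structure* is a set with an equivalence relation and, for each $p\in\Pi$, a function $e_p$ from transversal $p$-tuples to $\mathbb F_p$. We require two conditions.

- **(R)** $e_p(x_2,\dots,x_p,x_1)=e_p(x_1,\dots,x_p)+1$.
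- **(D)** For fixed $x,x'$ in the same part, $e_p(x,x_2,\dots,x_p)-e_p(x',x_2,\dots,x_p)$ depends only on $\tau=([x],[x_2],\dots,[x_p])$.

We denote this difference by $d(x,x';\tau)$. The language consists of the equivalence relation and the relations $e_p=a$ for $a\in\mathbb F_p$. Let $\mathcal K_\Pi$ be the class of finite $\Pi$-structures. Then $\mathcal K_{\{2\}}$ is the class of finite semigeneric tournaments.

### 5.2 Complements away from $\Pi$

A finite group is a *$\Pi'$-group* if no prime in $\Pi$ divides its order.

**Theorem 5.2.** *Every $A\in\mathcal K_\Pi$ has a witness $B\in\mathcal K_\Pi$ such that, for every $C\subseteq A$, every $\Pi'$-subgroup of $\mathrm{Aut}(C)$ lifts to $B$.*

The proof is in Appendix B.3. We extend a partial automorphism by a permutation of coordinates followed by corrections. The corrections form a group whose order involves only primes in $\Pi$, so the Schur–Zassenhaus theorem supplies the complement.

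### 5.3 Optimality

**Theorem 5.3.** *The class $\mathcal K_\Pi$ is a Fraïssé class with an $\omega$-categorical limit $M_\Pi$. Moreover:*

1. *For finite $C\subseteq M_\Pi$, a subgroup of $\mathrm{Aut}(C)$ lifts to $M_\Pi$ if and only if it is a $\Pi'$-group. Up to isomorphism, the finite subgroups of $\mathrm{Aut}(M_\Pi)$ are exactly the $\Pi'$-groups.*
2. *$\mathcal K_\Pi$ does not have coherent EPPA, and $\mathrm{Aut}(M_\Pi)$ has no dense locally finite subgroup.*
3. *$\mathrm{Aut}(M_\Pi)$ has ample generics.*

The proof is in Appendix B.4. Taking $\Pi=\{2\}$, and then the set of all primes, gives two corollaries.

**Corollary 5.4.** *Semigeneric tournaments have EPPA but not coherent EPPA. The automorphism group of their limit has no dense locally finite subgroup.*

**Corollary 5.5.** *There is a homogeneous $\omega$-categorical structure whose age has EPPA and whose automorphism group is torsion-free and has ample generics.*

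## 6 Relation to other works

### 6.1 Constructions of witnesses

Our witnesses use valuation functions, which go back to Hodkinson & Otto (2003) and were developed by Evans et al. (2020). Hubička et al. (2024) use them for multipartite and semigeneric tournaments. We take two ideas from that work: giving valuations to parts as well as vertices, and amalgamating over saturated structures without twins. EPPA and ample generics for $\Pi=\{2\}$ are their theorems.

The valuations in Theorem 4.1 are linear. A related linear construction, for bilinear pairings, appears in Brenner, Hubička, Jahel & Nešetřil (2026).

### 6.2 Splitting of automorphism groups

The complement viewpoint is taken from Xie & Smidt (2024). The group theory behind Proposition 3.2 is elementary.

Kwiatkowska, Sullivan & Winkel (2025) study which automorphism groups lift to a Fraïssé limit. As we recall it, their treatment of the semigeneric tournament uses the absence of involutions in its automorphism group, and we claim no priority for that fact.

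The structure in Section 7.3 is a familiar kind of non-split finite cover; see Evans, Ivanov & Macpherson (1997). What we add there is the application to (1).

## 7 Examples

### 7.1 A semigeneric tournament on four vertices

Let $A$ have parts $\{x,y,z\}$ and $\{w\}$, with edges $x\to w$, $w\to y$ and $w\to z$. Consider the partial automorphism which swaps $x,y$ and fixes $z$.

In a coherent semigeneric witness it would extend to an involution $g$. An involution fixes every part, since otherwise it would reverse an edge between some $u$ and $gu$. Hence $d(x,z;\tau)=d(y,z;\tau)$ for $\tau=([x],[w])$. These values are $1$ and $0$, so $A$ has no coherent semigeneric witness.

### 7.2 Amalgamation with automorphisms

This property asks that any $B_1,B_2\supseteq A$ have an amalgam to which $f_1,f_2$ extend jointly, whenever $f_i\in\mathrm{Aut}(B_i)$ preserve $A$ and agree on it.

Let $A=\{x,y\}$ be one part. Let $B_1$ be the cycle $x\to w\to y\to w'\to x$, and let $B_2=\{x,y,z\}$ be one part. Take $f_1=(x\,y)(w\,w')$ and $f_2=(x\,y)$. A joint extension forces $e(z,w)=e(z,w')$, whereas $e(x,w)\ne e(x,w')$. So the amalgam cannot be semigeneric.

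### 7.3 A dense locally finite subgroup without coherence

Let $M=\{(i,j,a): i,j\in\mathbb N,\ i\ne j,\ a\in\mathbb F_2\}$. Define $\pi(i,j,a)=i$ and

$$q(i,j,a)=\begin{cases}(j,i,a)&\text{if } i<j,\\ (j,i,a+1)&\text{if } i>j.\end{cases}$$

The map $q$ cyclically permutes the four points over each pair $\{i,j\}$. Give $M$ the binary relations $y=q^kx$ for $k\in\{1,2,3\}$, and $\pi(q^kx)=\pi(q^ly)$ for $k,l\in\{0,1\}$.

**Proposition 7.1.** *The structure $M$ is homogeneous and $\mathrm{Aut}(M)$ has a dense locally finite subgroup. The age of $M$ does not have coherent EPPA.*

The proof is in Appendix B.5.

## 8 Conclusion

A witness is coherent exactly when the relevant pointwise stabilizers have complements in the setwise stabilizers. We constructed these complements for multipartite tournaments and determined which groups lift to the limit of the $\Pi$-structures. The three properties in (1) are distinct, and EPPA does not even force a nontrivial automorphism of finite order. All our counterexamples have definable equivalence relations. It would be interesting to find one with weak elimination of imaginaries.

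## References

- S. Brenner, J. Hubička, C. Jahel, J. Nešetřil. Parity obstructions to precompact Ramsey expansions. arXiv:2611.38698, 2026.
- S. Brenner, J. Hubička, M. Konečný. EPPA for reducts of the random graph. arXiv:2610.39760, 2026.
- D. Evans, J. Hubička, M. Konečný, J. Nešetřil. EPPA for two-graphs and antipodal metric spaces. *Proc. Amer. Math. Soc.* 148, 2020.
- D. Evans, A. Ivanov, D. Macpherson. Finite covers. In *Model Theory of Groups and Automorphism Groups*, Cambridge University Press, 1997.
- I. Hodkinson, M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bull. Symbolic Logic* 9, 2003.
- E. Hrushovski. Extending partial isomorphisms of graphs. *Combinatorica* 12, 1992.
- J. Hubička, C. Jahel, M. Konečný, M. Sabok. Extension property for partial automorphisms of the $n$-partite and semigeneric tournaments. arXiv:2401.12153, 2024.
- A. Kechris, C. Rosendal. Turbulence, amalgamation, and generic automorphisms of homogeneous structures. *Proc. London Math. Soc.* 94, 2007.
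- A. Kwiatkowska, R. Sullivan, J. Winkel. Embeddings into the generic structure. Preprint, 2025.
- D. Siniora, S. Solecki. Coherent extension of partial automorphisms, free amalgamation and automorphism groups. arXiv:1705.01888, version of 2019.
- Y. Xie, T. Smidt. Equivariant symmetry breaking sets. *Transactions on Machine Learning Research*, 2024.

## A Notation and background

A *complement* of $S\trianglelefteq N$ is a subgroup $L$ with $SL=N$ and $S\cap L=1$. A *$\Pi$-group* is a finite group whose order has all its prime factors in $\Pi$. We write $[C]$ for the set of parts meeting $C$.

The *age* of a structure is the class of finite structures that embed in it. If $M$ is a Fraïssé limit and $A\subseteq M$ is finite, then every $B\supseteq A$ in the age embeds in $M$ over $A$. The group $\mathrm{Aut}(M)$ carries the topology of pointwise convergence. It has *ample generics* if $\mathrm{Aut}(M)^n$ has a comeagre orbit under simultaneous conjugation for every $n$.

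The first implication in (1) is Theorem 5.1 of Siniora & Solecki (2019). We also use the following results.

- **Schur–Zassenhaus.** A normal subgroup of a finite group has a complement if its order and index are coprime.
- **Kechris & Rosendal (2007, Theorem 6.2).** An *$n$-system* is a member of a Fraïssé class together with $n$ partial automorphisms. An extension of a system may enlarge both the structure and the maps. The automorphism group of the limit has ample generics if, for each $n$, the $n$-systems have joint embedding and weak amalgamation. For the latter it suffices that each system extends to one over which any two extensions can be amalgamated.

## B Proofs

### B.1 Proof of Proposition 3.2

Restriction $N_C\to\mathrm{Aut}(C)$ is onto with kernel $S_C$. The complements of $S_C$ are exactly the images of its homomorphic sections. So items 2 and 3 are equivalent.

A coherent choice of extensions restricts to a homomorphism on each $\mathrm{Aut}(C)$. So item 1 implies item 2.

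Assume item 2. Choose one representative $C$ of each isomorphism type of substructure of $A$, and a lift $\lambda_C$ of $\mathrm{Aut}(C)$. For each substructure $D\cong C$, choose an isomorphism $\iota_D:C\to D$ and an extension $g_D\in\mathrm{Aut}(B)$ of it. For $\varphi:D\to D'$, put

$$\hat\varphi=g_{D'}\,\lambda_C(\iota_{D'}^{-1}\varphi\,\iota_D)\,g_D^{-1}.$$

This extends $\varphi$. For $\psi:D'\to D''$, the factors $g_{D'}^{-1}g_{D'}$ cancel in $\hat\psi\hat\varphi$, which gives $\hat\psi\hat\varphi=\widehat{\psi\varphi}$. ∎

### B.2 Proof of Theorem 4.1

By adding vertices, we may assume that the parts $A_1,\dots,A_k$ all have size $m$. Let $V_i$ be the $\mathbb F_2$-space with basis $A_i$. Let $V=\bigoplus_iV_i$, and let $\varepsilon:V\to\mathbb F_2$ be the sum of the coordinates.

Call a bilinear form $\beta$ on $V$ an *orientation* if it vanishes on each $V_i\times V_i$ and

$$\beta(u,v)+\beta(v,u)=\varepsilon(u)\varepsilon(v)\qquad(u\in V_i,\ v\in V_j,\ i\ne j).$$

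An orientation defines a $k$-partite tournament $B(\beta)$. Its $i$-th part consists of the pairs $(u,\xi)$ with $u\in V_i$, $\varepsilon(u)=1$, $\xi\in V^*$ and $\xi|_{V_i}=0$. Between different parts, put

$$e\big((u,\xi),(v,\eta)\big)=\beta(u,v)+\xi(v)+\eta(u).$$

Exchanging the two vertices adds $1$, as required. There are $k\cdot2^{m-1}\cdot2^{(k-1)m}=k\,2^{km-1}$ vertices.

**Lemma B.1.** *Let $C\subseteq A$. If orientations $\beta,\beta'$ agree on $C\times C$, then some isomorphism $B(\beta)\to B(\beta')$ fixes $(x,0)$ for all $x\in C$.*

*Proof.* The form $\delta=\beta+\beta'$ is symmetric. It vanishes on $C\times C$ and on each $V_i\times V_i$. Order $A$ with $C$ first. Define a bilinear form $t$ on basis vectors by $t(x,y)=\delta(x,y)$ if $x>y$, and $t(x,y)=0$ otherwise.

Then $t(u,v)+t(v,u)=\delta(u,v)$. Also $t$ vanishes on each $V_i\times V_i$, and $t(x,\cdot)=0$ for $x\in C$. Hence $(u,\xi)\mapsto(u,\xi+t(u,\cdot))$ is the required isomorphism. ∎

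Suppose that $g\in\mathrm{GL}(V)$ permutes the $V_i$ and preserves $\varepsilon$. Then $\beta^g(u,v)=\beta(gu,gv)$ is an orientation, and

$$g_*(u,\xi)=(gu,\xi\circ g^{-1})$$

is an isomorphism $B(\beta^g)\to B(\beta)$.

Now let $\beta$ be the orientation given by $e$ on basis vectors from different parts. Embed $A$ in $B(\beta)$ by $x\mapsto(x,0)$.

**Extensions.** A partial automorphism $\varphi$ with domain $C$ extends to a permutation of $A$ which permutes the parts. Let $g$ be its linear extension. Then $\beta^g$ and $\beta$ agree on $C\times C$. Composing the map $B(\beta)\to B(\beta^g)$ of Lemma B.1 with $g_*$ gives an automorphism extending $\varphi$.

**Complements.** Fix $C\subseteq A$. Put $H=\mathrm{Aut}(C)$, $C_i=C\cap A_i$ and $I=\{i:C_i\ne\emptyset\}$. The group $H$ permutes $I$. For $i\in I$, pick $c_i\in C_i$ and let $K_i$ have as an ordered basis the vectors $y+c_i$ with $y\in A_i\setminus C_i$. Then

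$$V_i=\langle C_i\rangle\oplus K_i,\qquad \varepsilon|_{K_i}=0.$$

Let $h\in H$ act on $\langle C\rangle$ through its action on $C$. Let it send the ordered basis of $K_i$ to that of $K_{hi}$, and fix $V_i$ pointwise for $i\notin I$. This is a linear action of $H$ which permutes the $V_i$ and preserves $\varepsilon$. The projections $r:V_i\to\langle C_i\rangle$ along $K_i$ commute with it and preserve $\varepsilon$.

Let $\beta'$ vanish on each $V_i\times V_i$. For $u\in V_i$ and $v\in V_j$ with $i\ne j$, put

$$\beta'(u,v)=\begin{cases}\beta(ru,rv)& i,j\in I,\\ \varepsilon(u)\varepsilon(v)& i\in I,\ j\notin I,\\ 0& i\notin I,\ j\in I,\\ \beta(u,v)& i,j\notin I.\end{cases}$$

This is an orientation which agrees with $\beta$ on $C\times C$. It is $H$-invariant, because $H$ preserves $\beta$ on $\langle C\rangle$. So $h\mapsto h_*$ lifts $H$ to $B(\beta')$. Lemma B.1 transports the lift to $B(\beta)$, and Proposition 3.2 finishes the proof. ∎

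### B.3 Proof of Theorem 5.2

**Coordinates.** For a finite set $I$, let $T(I)$ be the set of injective tuples from $I$ whose length lies in $\Pi$. This set is finite. All functions of such tuples will take values in $\mathbb F_p$ at tuples of length $p$. Write $\rho(\tau_1,\dots,\tau_p)=(\tau_2,\dots,\tau_p,\tau_1)$.

A *base* is a function $c$ on $T(I)$ with $c(\rho\tau)=c(\tau)+1$. Bases exist, since the rotation orbit of an injective $p$-tuple has size $p$. A *valuation at* $P\in I$ is any function on $\{\tau\in T(I):\tau_1=P\}$.

Consider a finite set whose set of parts is $I$. Given a base $c$ and a valuation $v_x$ at $[x]$ for each point $x$, the formula

$$e_p(x_1,\dots,x_p)=c(\tau)+\sum_{i=1}^p v_{x_i}(\rho^{i-1}\tau),\qquad\tau=([x_1],\dots,[x_p]),\tag{2}$$

defines a $\Pi$-structure, in which $d(x,x';\tau)=v_x(\tau)-v_{x'}(\tau)$.

Every finite $\Pi$-structure has this form. Pick a point $a_P$ in each part $P$, and put $c(\tau)=e_p(a_{\tau_1},\dots,a_{\tau_p})$ and $v_x(\tau)=d(x,a_{[x]};\tau)$. Then (2) follows from (R) and (D) by changing one entry at a time. Bases and valuations extend to larger sets of parts. We can therefore add points, add parts and form disjoint unions within $\mathcal K_\Pi$.

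For a finite set $J$ with a base $c$, the *full structure* $F(J)$ consists of all pairs $(P,v)$, where $P\in J$ and $v$ is a valuation at $P$. Its parts are indexed by $J$, and its functions are given by (2).

For $\sigma\in\mathrm{Sym}(J)$ and a function $t$ on $T(J)$, define a permutation of $F(J)$ by

$$[\sigma,t](P,v)=(\sigma P,v'),\qquad v'(\sigma\tau)=v(\tau)+t(\tau).$$

By (2), it is an automorphism exactly when

$$c(\sigma\tau)-c(\tau)+\sum_{i=0}^{p-1}t(\rho^i\tau)=0\tag{3}$$

for every $\tau\in T(J)$, where $p$ is the length of $\tau$. This is one equation for each rotation orbit.

**Lemma B.2.** *Let $\varphi$ be a partial automorphism of $F(J)$ with domain $C$. Let $\sigma\in\mathrm{Sym}(J)$ satisfy $\sigma[x]=[\varphi x]$ for $x\in C$. Suppose that for each $\tau\in T(J)$, the value $v_{\varphi x}(\sigma\tau)-v_x(\tau)$ is the same for all $x\in C$ in the part $\tau_1$. Then some automorphism $[\sigma,t]$ extends $\varphi$.*

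*Proof.* If $\tau_1\in[C]$, let $t(\tau)$ be that common value. This ensures that $[\sigma,t]$ extends $\varphi$. If all entries of $\tau$ lie in $[C]$, then (3) holds because $\varphi$ preserves $e_p$. Otherwise some $t(\rho^i\tau)$ is still undefined, and we choose the undefined values on this orbit to satisfy (3). ∎

**The witness.** By enlarging $A$, we may assume that it has at least $\min\Pi$ parts. Let $I$ be its set of parts, and let $c$ and $(v_x)$ be coordinates for it. Let $W$ be the additive group of all functions $w(x,\tau)$ on $A\times T(I)$. It is a $\Pi$-group. Put $J=I\times W$.

Call $\tilde\tau=((\tau_1,w_1),\dots,(\tau_p,w_p))\in T(J)$ *proper* if its projection $\tau=(\tau_1,\dots,\tau_p)$ is injective. Choose a base on $J$ whose value at each proper $\tilde\tau$ is $c(\tau)$. For $x\in A$, define a valuation at $([x],0)$ by

$$\tilde v_x(\tilde\tau)=\begin{cases}v_x(\tau)+\sum_{i=2}^pw_i(x,\tau)&\text{if }\tilde\tau\text{ is proper},\\0&\text{otherwise.}\end{cases}$$

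The map $x\mapsto(([x],0),\tilde v_x)$ from $A$ to $F(J)$ respects the parts and preserves every $e_p$. It is also injective. Indeed, for distinct $x,x'$ in one part, there is some $\tau\in T(I)$ starting with $[x]$, and $w_2(x,\tau)$ and $w_2(x',\tau)$ vary independently. We identify $A$ with its image and put $B=F(J)$.

**Extensions.** For $\alpha\in\mathrm{Sym}(I)$, $\gamma\in\mathrm{Sym}(A)$ and $s\in W^I$, define a permutation of $J$ by

$$\sigma_{\alpha,\gamma,s}(P,w)=(\alpha P,w'),\qquad w'(\gamma x,\alpha\tau)=w(x,\tau)+s_P(x,\tau).$$

Let $\varphi$ be a partial automorphism of $A$ with domain $C$. Take any $\gamma$ extending $\varphi$, and any $\alpha$ extending the map that $\varphi$ induces on $[C]$. We claim that some automorphism $[\sigma_{\alpha,\gamma,s},t]$ extends $\varphi$.

Suppose that $x\in C$, that $\tau\in T(I)$ starts with $[x]$, and that $\tau$ has an entry outside $[C]$. Let $P$ be the first such entry, and put

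$$s_P(x,\tau)=v_x(\tau)-v_{\varphi x}(\alpha\tau).$$

Set all other values of $s$ to zero, and write $\sigma=\sigma_{\alpha,\gamma,s}$. Since $s_P=0$ for $P\in[C]$, we have $\sigma([x],0)=([\varphi x],0)$ for $x\in C$.

Let $x\in C$ and let $\tilde\tau\in T(J)$ start with $([x],0)$. If $\tilde\tau$ is not proper, then neither is $\sigma\tilde\tau$, so $\tilde v_{\varphi x}(\sigma\tilde\tau)-\tilde v_x(\tilde\tau)=0$. If it is proper, then

$$\tilde v_{\varphi x}(\sigma\tilde\tau)-\tilde v_x(\tilde\tau)=v_{\varphi x}(\alpha\tau)-v_x(\tau)+\sum_{i=2}^ps_{\tau_i}(x,\tau).$$

When $\tau$ has an entry outside $[C]$, the right side is zero by the choice of $s$. Otherwise the sum vanishes, and $d(x,x';\tau)$ can be computed inside $C$ for every $x'\in C\cap[x]$. Then $d(\varphi x,\varphi x';\alpha\tau)=d(x,x';\tau)$, so the right side is the same for $x$ and $x'$. Lemma B.2 now proves the claim. In particular, $B$ is a witness.

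**Complements.** Let $H\le\mathrm{Aut}(C)$ be a $\Pi'$-group. For $h\in H$, let $\gamma_h$ and $\alpha_h$ extend its actions on $C$ and $[C]$ by the identity. Both assignments are homomorphisms.

Let $N$ be the set of automorphisms of $B$ which, for some $h\in H$, extend $h$ and have the form $[\sigma_{\alpha_h,\gamma_h,s},t]$. This set is closed under composition, so it is a finite group. By the claim, restriction to $C$ maps $N$ onto $H$.

The kernel consists of maps $[\sigma_{1,1,s},t]$. Sending such a map to $s$ is a homomorphism into $W^I$, and the kernel of this homomorphism embeds in the additive group of functions on $T(J)$. Both are $\Pi$-groups. So the kernel of $N\to H$ is a $\Pi$-group. By Schur–Zassenhaus it has a complement, which is a lift of $H$. ∎

### B.4 Proof of Theorem 5.3

The class is hereditary, and disjoint unions give joint embedding. To amalgamate $B_1,B_2$ over $A$, embed them jointly and pass to a witness. Then extend the isomorphism between the two copies of $A$ to an automorphism. Finally, a finite set carries only finitely many $\Pi$-structures. So the limit $M=M_\Pi$ exists, and it is $\omega$-categorical by the Ryll-Nardzewski theorem. Its parts are infinite.

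**Item 1.** Let $H\le\mathrm{Aut}(C)$ be a $\Pi'$-group, and enumerate $M$. Put $C_0=C$, and suppose that $H$ has been lifted to a finite $C_n\subseteq M$. Add the next point of $M$ to $C_n$ and apply Theorem 5.2. Embed the witness in $M$ over this enlarged set, and call the image $C_{n+1}$. The action on $C_n$ lifts to $C_{n+1}$, and the union of these actions lifts $H$ to $M$. Every $\Pi'$-group occurs, since it acts faithfully on a finite subset of one part.

For the converse, Cauchy's theorem reduces us to excluding an automorphism $g$ of order $p\in\Pi$. If $g$ moved a part $[x]$, then $(x,gx,\dots,g^{p-1}x)$ would be transversal. But $g$ sends this tuple to its rotation, contradicting (R). So $g$ fixes every part.

Choose $x$ with $gx\ne x$, and $z\in[x]$ with $z\ne x$ and $gz\ne x$. The set $\{x,gx,z,gz\}$ lies in one part. Using (2), extend it by $p-1$ new parts, forming a tuple $\tau$ starting with $[x]$. Give $x$ the value $1$ at $\tau$ and the other points of the set the value $0$. After embedding this extension in $M$, we have

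$$d(x,z;\tau)=1,\qquad d(gx,gz;\tau)=0.$$

This is impossible, since $g$ fixes every entry of $\tau$.

**Item 2.** Take $p\in\Pi$, and let $h$ cyclically permute $p$ points of one part. An extension of $h$ of finite order would have order divisible by $p$, which item 1 forbids. So the extensions of $h$ form a nonempty open set with no element of finite order, and no locally finite subgroup is dense. If $\mathcal K_\Pi$ had coherent EPPA, the iteration used in item 1 would lift $\langle h\rangle$ to $M$, again a contradiction.

**Item 3.** We use an amalgamation lemma.

**Lemma B.3.** *Let $A$ be empty or a full structure. Let $B_1,B_2\in\mathcal K_\Pi$ extend $A$, with $B_1\cap B_2=A$. There is an amalgam on $B_1\cup B_2$ such that $f_1\cup f_2$ is an automorphism whenever $f_i\in\mathrm{Aut}(B_i)$ preserve $A$ and agree on it.*

*Proof.* Merge the parts of $B_1$ and $B_2$ which contain the same part of $A$, and give these parts type $0$. The other parts of $B_i$ have type $i$.

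Let $x\in B_i$ lie in a part of type $0$. Each valuation occurs exactly once in the corresponding part of $A$. So there is a unique $r(x)\in A\cap[x]$ with $d(x,r(x);\tau)=0$ for all tuples $\tau$ of type $0$ parts starting with $[x]$. Thus $r$ is the identity on $A$, and by uniqueness it commutes with $f_1$ and $f_2$.

On the parts of types $0$ and $i$, let $r_i$ be the identity on $B_i$ and equal to $r$ elsewhere. If a transversal tuple uses only the types $0$ and $i$, define $e_p$ by applying $r_i$ and evaluating in $B_i$. When the tuple uses only type $0$, the two definitions agree. Indeed, by (R) and (D), both equal the value in $A$ at its image under $r$.

For every remaining tuple, the word of types in $\{0,1,2\}^p$ is nonconstant. Since $p$ is prime, such words have rotation orbits of size $p$. Choose an $\mathbb F_p$-valued function on them which increases by $1$ under rotation, and let $e_p$ be its value at the word of types.

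Which case applies depends only on the set of parts involved, so (R) and (D) hold. The structure extends both $B_i$. The map $f_1\cup f_2$ preserves types and commutes with $r_1$ and $r_2$, so it is an automorphism. ∎

By Appendix B.3, every $n$-system extends to a full structure with $n$ automorphisms. Given two extensions of such a system, first extend their partial maps to automorphisms of witnesses. Lemma B.3 then amalgamates them. The case $A=\emptyset$ gives joint embedding. The theorem of Kechris and Rosendal now gives ample generics. ∎

### B.5 Proof of Proposition 7.1

Let $\varphi$ be a finite partial automorphism of $M$. Since it preserves the relations $y=q^kx$, the rule $\varphi(q^kx)=q^k\varphi(x)$ extends it injectively to the $q$-orbits meeting its domain. The other relations, together with $\pi q^2=\pi$, show that $\pi(x)\mapsto\pi(\varphi x)$ is a well-defined partial injection of $\mathbb N$. Extend it to a permutation $\sigma$ of finite support.

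On each remaining orbit, lying over $i<j$, send $q^k(i,j,0)$ to $q^k(\sigma i,\sigma j,0)$. The resulting bijection commutes with $q$ and induces $\sigma$ through $\pi$. It is therefore an automorphism.

This shows that $M$ is homogeneous. It also shows that the automorphisms inducing finitely supported permutations of $\mathbb N$ form a dense subgroup $L$. An automorphism inducing the identity acts on each $q$-orbit as $1$ or $q^2$. So $L$ has an elementary abelian normal 2-subgroup with locally finite quotient. Extensions of locally finite groups are locally finite, so $L$ is locally finite.

Finally, let $A=\{x,y,z\}$ with $x=(0,2,0)$, $y=(1,3,0)$ and $z=(0,1,0)$. The map with domain $\{x,y\}$ which swaps these two points is a partial automorphism. A coherent witness, which we may take inside $M$, would have an involution $g$ extending it.

We have $\pi(z)=\pi(x)$ and $\pi(qz)=\pi(y)$. Hence $\pi(gz)=1$ and $\pi(qgz)=0$, so $gz=q^kz$ for some odd $k$. Applying $g$ to this relation gives $g^2z=q^k(gz)=q^2z\ne z$, a contradiction. ∎
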